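# Anderson's Acceleration Interpolates by Itself: Long Steps Give the Optimal Rate for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson's acceleration mixes past iterates with coefficients obtained by unconstrained least squares. These coefficients can be large and of either sign, so analyses of nonlinear problems usually assume that they are bounded, or modify the method to bound them. We prove that, with a large learning rate, the coefficients are automatically positive, so the method is an interpolation scheme. Near a strongly convex minimizer, the unmodified method then obeys the conjugate gradient bound, including its gain from outlying eigenvalues, almost down to the accuracy of a Newton step. With a restart rule, it finds an $\epsilon$-stationary point of a nonconvex function with Lipschitz gradient and Hessian in the optimal number $O(\epsilon^{-7/4})$ of gradient evaluations. It uses no function values, tolerates adversarial gradient errors of order $\epsilon$, and is faster when the Hessian spectrum decays. In contrast, at every classical learning rate, a nonlinearity of size $e^{-\Omega(\sqrt\kappa)}$ can stall the unmodified method forever, where $\kappa$ is the condition number.

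## 1. Introduction

Training a machine learning model usually amounts to solving

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is nonconvex and only approximate gradients are affordable. The heavy ball (Polyak, 1964) and Nesterov's method (Nesterov, 1983) speed up gradient descent by extrapolation. Xie et al. (2018) asked whether interpolation can do so instead. Their Interpolatron is the update

$$x_{t+1}=\sum_i\alpha_ix_i-\beta\sum_i\alpha_ig_i,\tag{1}$$

where $g_i$ is the gradient computed at $x_i$, $\beta$ is the learning rate, and $\alpha$ is a probability vector. They also tried the rule of Anderson (1965),

$$\min_\alpha\Big\|\sum_i\alpha_ig_i\Big\|\quad\text{s.t.}\quad\sum_i\alpha_i=1,\tag{2}$$

and noticed that its solutions were usually nonnegative. They left the nonconvex theory open, and warned that gradient errors may seriously harm (2).

On positive definite quadratics, Anderson's acceleration is equivalent to GMRES (Walker and Ni, 2011). Beyond quadratics, the obstacle is the size of $\alpha$. Local analyses take one of three routes:

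- They assume bounded coefficients (Toth and Kelley, 2015).
- They assume or enforce a well-conditioned history (Pollock and Rebholz, 2021; Chupin et al., 2021; Ouyang et al., 2022).
- They add a penalty or a norm constraint to (2) (Scieur et al., 2016; Barré et al., 2020).

Imposing $\alpha\ge0$ gives global convergence for contractions, but the resulting bound is no better than that of the underlying iteration (Chen and Kelley, 2019). Without such changes, the method can cycle or diverge on strongly convex functions (Mai and Johansson, 2020; Quartz et al., 2026). These results suggest that speed requires large coefficients, while stability requires small ones.

For nonconvex functions with Lipschitz gradient and Hessian, safeguarded or restarted momentum needs $O(\epsilon^{-7/4})$ gradients (Carmon et al., 2017, with a logarithmic factor; Li and Lin, 2022, without it). This rate is optimal (Zhou, 2026; Zhang et al., 2026). To our knowledge, no accelerated rate on this class was known for Anderson's acceleration.

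In this paper we show that the conflict between speed and stability comes from the learning rate. If $\beta$ is of the order of the inverse of the *smallest* relevant curvature, the unconstrained solution of (2) is a probability vector, and the method keeps its Krylov speed. This gives a local theory with no assumption on the coefficients, and the optimal nonconvex rate. We also prove that the local result fails at classical learning rates unless the neighborhood is exponentially small.

Section 2 describes the method and Section 3 explains why it works. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2. Anderson's Acceleration with Long Steps

We access $f$ through an oracle that returns approximate gradients. Algorithm 1 runs (1) and (2) on a growing history. Lines 2, 4 and 5 only decide when to stop and what to return.

**Algorithm 1** One cycle of Anderson's acceleration

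**Input:** a point $x_0$, its oracle value $g_0\neq0$, a learning rate $\beta>0$, and a ratio $\theta\in(0,\frac12]$.

**for** $t=0,1,2,\dots$ **do**

1. Solve (2) over $g_0,\dots,g_t$. Set $y_t=\sum_i\alpha_ix_i$ and $r_t=\sum_i\alpha_ig_i$.
2. If $\|r_t\|\le\theta\|g_0\|$, **return** $y_t$ (*contraction*).
3. Set $x_{t+1}=y_t-\beta r_t$ and obtain $g_{t+1}$.
4. Set $c_t=\langle r_t-g_{t+1},r_t\rangle/\|r_t\|^2$ and $b_t=\frac12-\sum_{i<t}w_i$.
5. If $c_tb_t>1$, set $w_t=1/c_t$. Otherwise set $w_t=b_t$ and **return** $\frac12x_0+\sum_{i\le t}w_ix_{i+1}$ (*descent*).

**end for**

We call a step *complete* if it does not return, and write $m$ for the number of complete steps. By construction,

$$w_i>0,\qquad c_iw_i\le1,\qquad \sum_iw_i\le\tfrac12.\tag{3}$$

The sum equals $\frac12$ exactly when the cycle ends in descent. A cycle costs at most $m+2$ oracle calls, including one at the returned point.

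The number $\beta/c_t$ is the secant estimate of the exact line search step along $-r_t$. So the cycle stops when these estimates add up to $\beta/2$, or when the measured curvature is nonpositive. This resembles the truncation of conjugate gradients by Steihaug (1983).

**Algorithm 2** Restarted Anderson's acceleration

**Input:** a point $x$, its oracle value $g$, and numbers $M,\epsilon>0$.

**while** $\|g\|>\epsilon$ **do**

1. Run Algorithm 1 from $(x,g)$ with $\theta=\frac12$ and $\beta=1/(21\sqrt{M\|g\|})$.
2. Let $x$ be the returned point and obtain its oracle value $g$.

**end while**

**Output:** $x$.

Here $M$ is an upper bound on the Lipschitz constant of the Hessian. The scale $\sqrt{M\|g\|}$ comes from regularized Newton methods (Mishchenko, 2023). The alternative between a smaller gradient and a smaller function value follows Carmon et al. (2017).

## 3. Motivation and Explanation

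Consider $f(x)=\frac\mu2x^2$ on $\mathbb R$. After one step, (2) gives $\alpha_1=1/(\beta\mu)$. A short step stops before the minimizer, and the method must extrapolate. A step with $\beta>1/\mu$ passes the minimizer, and the method interpolates. The mixed point is the minimizer in both cases.

In the same way, on any positive definite quadratic the points $y_t$ do not depend on $\beta$. Their convergence therefore gives no reason to prefer one learning rate. Errors do give a reason. If each $g_i$ differs from a linear model by $\zeta$, then $r_t$ can differ from it by $\zeta\sum_i|\alpha_i|$. With short steps this sum can grow exponentially in $t$. Under interpolation it equals one.

Long steps make the individual points $x_t$ poor, because they land high on the walls of a valley. These points serve only as measurements. Progress is made by their convex combinations.

Two facts explain the speed. First, least squares makes the increments $r_t-r_{t+1}$ orthogonal, so their squared norms add up to at most $\|g_0\|^2$. Second, the vectors $r_t$ are nearly conjugate with respect to the Hessian. In a long cycle they must therefore be close in the Euclidean norm and far apart in the Hessian form. This is possible only if the Hessian has many large eigenvalues. The argument uses no Chebyshev polynomials, and it survives errors comparable to the target gradient norm.

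## 4. Main Results

For a symmetric matrix $H$, let $\lambda_j(H)$ be its $j$th largest eigenvalue. Put $\lambda_j^+=\max\{\lambda_j,0\}$, with $\lambda_j^+=0$ for $j>d$. Write $G=\|g_0\|$.

**Condition (Q).** There is a symmetric matrix $H$, possibly indefinite, such that

$$\|g-g_0-H(x-x_0)\|\le\frac{\theta G}{24}$$

whenever $\|x-x_0\|\le3\beta G$ and $g$ is either $\nabla f(x)$ or a value returned by the oracle at $x$.

Suppose that $\nabla^2f$ is $M$-Lipschitz and the oracle errors have norm at most $\zeta$. By Taylor's theorem, (Q) holds with $H=\nabla^2f(x_0)$ provided that

$$\tfrac92M\beta^2G^2+2\zeta\le\theta G/24.\tag{4}$$

**Theorem 1** *Under (Q), Algorithm 1 has the following properties.*

*(a) Every least-squares problem in the cycle has a unique solution, and all its coefficients are positive.*

*(b) For every integer $j\ge0$,*
$$m\le2j+1+\sqrt{2\beta\lambda_{j+1}^+(H)\log(1/\theta)}.$$

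*(c) At a contraction, the returned point has function value at most $f(x_0)$. Its gradient and its oracle value have norm at most $\frac{13}{12}\theta G$.*

*(d) At a descent, the returned point has function value at most $f(x_0)-\beta\theta^2G^2/6$.*

The error allowed by (Q) does not depend on the dimension, the spectrum or the length of the cycle. By (a), adding the constraint $\alpha\ge0$ to (2), as Xie et al. (2018) suggest, gives exactly the same iterates.

### 4.1 Strongly Convex Regions

**Theorem 2** *Let $\theta=2^{-N}$ for an integer $N\ge1$. Suppose that (Q) holds with $H\succeq\mu I\succ0$, and that $\beta\ge5N/\mu$. Then the cycle ends in a contraction, and*

$$m\le\min_{j\ge0}\Big\{2j+1+3N\sqrt{\lambda^+_{j+1}(H)/\mu}\Big\}.$$

*Moreover, $r_0,\dots,r_m$ are exactly the GMRES residuals, started from $g_0$, of a matrix $\tilde H$ with*
$$\|(\tilde H-H)H^{-1/2}\|\le\sqrt\mu/30.$$

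Since the descent rule is never used, this is a theorem about plain Anderson's acceleration. Up to constants, the bound is the one known for conjugate gradients on quadratics with $j$ outlying eigenvalues (Axelsson and Lindskog, 1986). The last statement extends the equivalence of Walker and Ni (2011) to nonlinear problems with errors. Ouyang et al. (2022) also compare the method with a perturbed GMRES, under a conditioning assumption.

With exact gradients and $\beta=5N/\mu$, condition (4) becomes

$$2700\,N^2\,2^N MG\le\mu^2.\tag{5}$$

Thus acceleration begins once $MG/\mu^2$ is below an absolute constant. A single cycle reaches gradient norm $O(MG^2/\mu^2)$ up to a squared logarithm, which is the guarantee for one Newton step.

### 4.2 Nonconvex Functions

**Theorem 3** *Let $\nabla^2f$ be $M$-Lipschitz, and start Algorithm 2 at a point $\bar x$ with $f(\bar x)-\inf f\le\Delta$. Let $L_1\ge\dots\ge L_d\ge0$ satisfy $\lambda_j(\nabla^2f(x))\le L_j$ whenever $f(x)\le f(\bar x)$. Allow arbitrary oracle errors of norm at most $\epsilon/200$. Then Algorithm 2 outputs $x$ with $\|\nabla f(x)\|\le1.005\,\epsilon$ after at most*

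$$\Big(1+\frac{504\,\Delta\sqrt M}{\epsilon^{3/2}}\Big)(4+34\Lambda)\quad\text{oracle calls, where}\quad\Lambda=\sum_{j=1}^d\log\Big(1+\frac{L_j}{j^2\sqrt{M\epsilon}}\Big).$$

*All mixing coefficients that it computes are positive.*

The algorithm does not know the $L_j$. Bounding the sum with $\int_0^\infty\log(1+ax^{-p})\,dx=\pi a^{1/p}/\sin(\pi/p)$ gives three consequences.

- **Lipschitz gradient.** If $L_j=L$, then $\Lambda\le\pi L^{1/2}(M\epsilon)^{-1/4}$. For small $\epsilon$ the cost is $O(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$. The exponent is optimal even for exact gradients (Zhou, 2026).
- **A few steep directions.** For every $q<d$, we have $\Lambda\le q\log(1+L_1/\sqrt{M\epsilon})+\pi L_{q+1}^{1/2}(M\epsilon)^{-1/4}$. The $q$ largest curvatures enter only logarithmically.
- **Decaying spectrum.** If $L_j=Lj^{-s}$, the cost is $O(\epsilon^{-3/2-1/(4+2s)})$. It is $O(\epsilon^{-5/3})$ when the Hessians have bounded nuclear norm.

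Liu et al. (2023) obtained the last exponents, with logarithmic factors and for second-order stationarity, by explicitly extracting eigenvectors. Theorem 3 shows that Anderson's least squares adapts to the spectrum by itself, without logarithms and under errors of order $\epsilon$. We claim optimality only in the first case. In low dimension, for example, reusing a Hessian estimate gives a better bound (Adil et al., 2025).

The theorem also covers mini-batches. If unbiased sampled gradients lie within $\sigma$ of $\nabla f$, the mean of $B$ independent samples has error above $\zeta$ with probability at most $2e^{-B\zeta^2/(2\sigma^2)}$ (Pinelis, 1994). Hence $B=O(\sigma^2\epsilon^{-2}\log(T/\delta))$ suffices with probability $1-\delta$, where $T$ is the bound in the theorem.

### 4.3 Sensitivity to the Learning Rate

For an $L$-smooth function, the classical choice is $\beta\le2/L$. The next theorem takes $L=16$ and covers this whole range.

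**Theorem 4** *For every sufficiently large $n$ and every $\beta\in(0,\frac18]$, there is a smooth function $f$ on $\mathbb R^{n+2}$ with*

$$\tfrac1{4n^2}I\preceq\nabla^2f\preceq16I,\qquad\nabla^2f\ \text{ being } 4^{-n}\text{-Lipschitz},\qquad\|\nabla f(0)\|=1,$$

*and with the following property. The iteration (1)–(2), run from $x_0=0$ with exact gradients and full history, is eventually constant. For all $t$, the vectors $r_t$, $\nabla f(x_t)$ and $\nabla f(y_t)$ have norm at least $2/3$.*

Here $\mu=1/(4n^2)$ and $\kappa=L/\mu=64n^2$, so $MG/\mu^2=e^{-\Omega(\sqrt\kappa)}$. On the same function, (5) holds with $N=n$ for large $n$. The same iteration with long steps therefore reduces the gradient norm to $O(2^{-n})$. Interpolation tolerates a constant amount of nonlinearity, while short-step extrapolation can fail under an exponentially small amount.

## 5. Concluding Remarks

We have shown that long steps turn Anderson's acceleration into an interpolation scheme. In this form it keeps the conjugate gradient bound under nonlinearity and gradient errors, and with restarts it attains the optimal nonconvex rate. Thus interpolation with least-squares coefficients does accelerate nonconvex optimization.

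Our results use a history as long as a cycle, which is $O(\epsilon^{-1/4})$ in the worst case. They do not cover the windows of length two or three, or the small batches, in the experiments of Xie et al. (2018). We have not optimized the constants or tested the method on neural networks. It remains open whether similar results hold for fixed-point problems whose Jacobians are far from symmetric.

## Appendix A. Analysis of One Cycle

Throughout this appendix we assume (Q) and put $\eta=1/24$. Replace $x$ by $(x-x_0)/(\beta G)$, gradients by $g/G$, and $f$ by $(f-f(x_0))/(\beta G^2)$. This leaves $\alpha$, $c_t$ and $w_t$ unchanged. With $A=\beta H$ and $Q(x)=\langle g_0,x\rangle+\frac12\langle x,Ax\rangle$, we then have:

- $x_0=0$, $f(0)=0$, $\|g_0\|=1$ and $x_{t+1}=y_t-r_t$;
- on the ball $\|x\|\le3$, gradients and oracle values lie within $\eta\theta$ of $\nabla Q(x)$.

Write $\rho_t=\|r_t\|^2$, $h_t=r_t-g_{t+1}$ and $\xi_t=h_t-Ar_t$. Let $\mathcal A_t$ be the affine hull of $g_0,\dots,g_t$. Since $r_t$ is the point of $\mathcal A_t$ nearest the origin, $\rho_t$ is nonincreasing, and $\langle v,r_t\rangle=\rho_t$ for all $v\in\mathcal A_t$. Hence

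$$\langle g_i,r_j\rangle=\langle r_i,r_j\rangle=\rho_j\ \ (i\le j),\qquad\langle h_i,r_j\rangle=0\ \ (i<j),\qquad\langle h_i,r_i\rangle=c_i\rho_i.\tag{6}$$

Call an index $i$ *active* if $x_{i+1}$ is computed. Every active index has $\|r_i\|>\theta$.

**Lemma 5** *At every step $t$ that is reached, (2) has a unique solution. It is positive and has $\alpha_0\ge\frac13$. Moreover, $\|r_t-\nabla Q(y_t)\|\le\eta\theta$. If $t$ is active, then $\|x_{t+1}\|\le3$ and $\|\xi_t\|\le2\eta\theta$.*

**Proof** We use induction on $t$, and first show that the statement about $\alpha$ implies the others. The points $x_1,\dots,x_t$ lie in the ball by induction. Averaging their errors gives $\|r_t-\nabla Q(y_t)\|\le\eta\theta$. Also $\|y_t\|\le\frac23\cdot3=2$, so $\|x_{t+1}\|\le3$. Finally,

$$\xi_t=\big(r_t-\nabla Q(y_t)\big)-\big(g_{t+1}-\nabla Q(x_{t+1})\big)$$

has norm at most $2\eta\theta$.

The statement about $\alpha$ is trivial for $t=0$. Let $t\ge1$. Steps $0,\dots,t-1$ are complete, so $c_i=1/w_i>0$ for $i<t$. For $j<i<t$, equation (6) and the symmetry of $A$ give

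$$\langle h_i,r_j\rangle=\langle h_i,r_j\rangle-\langle h_j,r_i\rangle=\langle\xi_i,r_j\rangle-\langle\xi_j,r_i\rangle.$$

Therefore $|\langle h_i,r_j\rangle|\le4\eta\theta\|r_j\|\le\rho_j/6$.

Let $\alpha$ be any solution of (2) at step $t$. For $j<t$, we have

$$\rho_j-\rho_t=\sum_{i=0}^t\alpha_i\big(\rho_j-\langle g_i,r_j\rangle\big).$$

The terms with $i\le j$ vanish by (6). In the remaining terms, substitute $g_{i+1}=r_i-h_i$. Dividing by $\rho_j$ gives

$$\delta_j:=1-\frac{\rho_t}{\rho_j}=\frac{\alpha_{j+1}}{w_j}+\sum_{j<i<t}C_{ij}\,\alpha_{i+1},\tag{7}$$

where

$$C_{ij}=1-\frac{\rho_i}{\rho_j}+\frac{\langle h_i,r_j\rangle}{\rho_j}\in\Big[-\frac16,\frac76\Big].$$

The system (7) is triangular, so $\alpha$ is unique.

We have $1\ge\delta_0\ge\dots\ge\delta_{t-1}\ge0$. If $\delta_{t-1}=0$, then $r_t=r_{t-1}$. This would give $c_{t-1}\rho_{t-1}=\langle h_{t-1},r_t\rangle=0$, a contradiction. So every $\delta_j$ is positive.

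We now show, by downward induction on $j$, that

$$0<\alpha_{j+1}\le\tfrac43w_j\delta_j.$$

If this holds for all larger indices, then (3) gives $0\le\sum_{j<i<t}\alpha_{i+1}\le\frac23\delta_j$. Equation (7) then yields

$$\tfrac29\delta_j\le\alpha_{j+1}/w_j\le\tfrac{10}9\delta_j,$$

which proves the claim. Summing it gives $\sum_{i\ge1}\alpha_i\le\frac23$, so $\alpha_0\ge\frac13$. ∎

For active $i$, put $p_i=r_i/\|r_i\|$. By (6), $\langle p_i,p_j\rangle=\|r_j\|/\|r_i\|\in(0,1]$ for $i\le j$. For such $i$ and $j$,

$$\langle Ar_i,r_j\rangle=\langle h_i,r_j\rangle-\langle\xi_i,r_j\rangle,\qquad|\langle\xi_i,r_j\rangle|\le2\eta\rho_j=2\eta\langle r_i,r_j\rangle.$$

By (6) and symmetry, all active $i,j$ therefore satisfy

$$\big|\langle p_i,Ap_j\rangle-c_i\mathbf 1_{i=j}\big|\le2\eta\langle p_i,p_j\rangle\le2\eta.\tag{8}$$

**Lemma 6** *Suppose that steps $0,\dots,m-1$ are complete, with $m\ge1$, and let $W=\sum_{i<m}w_i$. For $v\in\mathbb R^m$ and $p=\sum_{i<m}v_ip_i$,*

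$$\langle p,Ap\rangle\ge\frac{1-\eta}W\|v\|_1^2.\tag{9}$$

*Moreover, for every $j\ge0$,*

$$m\le2j+1+2\sqrt{W\lambda_{j+1}^+(A)\log(1/\theta)}.\tag{10}$$

**Proof** By Cauchy–Schwarz, $\sum_ic_iv_i^2=\sum_iv_i^2/w_i\ge\|v\|_1^2/W$. Together with (8) and $W\le\frac12$, this gives (9).

Let $n=\lfloor m/2\rfloor$. We may assume $j<n$, since otherwise (10) is trivial. For $0\le l<n$, put $q_l=p_{2l}-p_{2l+1}$. Then

$$\sum_l\|q_l\|^2=2\sum_l\Big(1-\frac{\|r_{2l+1}\|}{\|r_{2l}\|}\Big)\le2\sum_l\log\frac{\|r_{2l}\|}{\|r_{2l+1}\|}\le2\log\frac1\theta.$$

Consider the vectors $s\in\mathbb R^n$ for which $p=\sum_ls_lq_l$ is orthogonal to the leading $\min\{j,d\}$ eigenvectors of $A$. They form a subspace of dimension at least $n-j$. On this subspace, (9) gives

$$\frac{4(1-\eta)}W\|s\|_1^2\le\langle p,Ap\rangle\le\lambda^+_{j+1}(A)\|p\|^2.$$

Let $\Pi$ be the orthogonal projector onto the subspace, and take $s\sim\mathcal N(0,\Pi)$. Since $\Pi\preceq I$, we have $\mathbb E\|p\|^2\le\sum_l\|q_l\|^2$. Since $0\le\Pi_{ll}\le1$,

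$$\mathbb E\|s\|_1=\sqrt{2/\pi}\sum_l\sqrt{\Pi_{ll}}\ge\sqrt{2/\pi}\,(n-j).$$

Taking expectations and using Jensen's inequality gives

$$\frac{8(1-\eta)}{\pi W}(n-j)^2\le2\lambda_{j+1}^+(A)\log\frac1\theta.$$

Now (10) follows from $8(1-\eta)/\pi>2$ and $m\le2n+1$. ∎

The next lemma is an inexact counterpart of the monotonicity of minimal residual methods on quadratics (Fong and Saunders, 2012; Liu and Roosta, 2022).

**Lemma 7** *Every $y_t$ satisfies $f(y_t)\le0$. A point $z$ returned at a descent satisfies $f(z)\le-\theta^2/6$.*

**Proof** Integrating the gradient error along a segment gives

$$f(x)\le Q(x)+\eta\theta\|x\|\qquad(\|x\|\le3).\tag{11}$$

Let $\mathcal C$ be the convex cone generated by the $r_i$ with $i$ active. Since all mixing coefficients are positive, induction shows that every $-x_t$ and $-y_t$ lies in $\mathcal C$. If $v=\sum_iv_ir_i\in\mathcal C$ with $v_i\ge0$, then (6) gives

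$$\langle g_0,v\rangle=\sum_iv_i\rho_i\ge\theta\|v\|,\qquad\langle r_t,v\rangle\ge0\ \text{ for all }t.$$

Let $(y,r)$ be any convex combination of the pairs $(y_t,r_t)$. Lemma 5 gives $\|\nabla Q(y)-r\|\le\eta\theta$. Therefore

$$Q(y)=\tfrac12\langle g_0+\nabla Q(y),y\rangle\le-\tfrac12(1-\eta)\theta\|y\|\le-\eta\theta\|y\|.\tag{12}$$

With (11), this proves the first statement.

At a descent, $\sum_iw_i=\frac12$. Put $u=\sum_iw_ir_i$ and $(y,r)=\frac12(y_0,r_0)+\sum_iw_i(y_i,r_i)$. Then $z=y-u$ and $r=\frac12g_0+u$. By (6), (8) and $c_iw_i\le1$,

$$\langle r,u\rangle=\tfrac12\sum_iw_i\rho_i+\|u\|^2,\qquad\langle u,Au\rangle\le\sum_iw_i\rho_i+2\eta\|u\|^2.$$

It follows that

$$Q(z)=Q(y)-\langle\nabla Q(y),u\rangle+\tfrac12\langle u,Au\rangle\le Q(y)-(1-\eta)\|u\|^2+\eta\theta\|u\|.$$

By (6), $\|u\|^2=\sum_{i,j}w_iw_j\rho_{\max\{i,j\}}\ge\theta^2/4$. The point $z$ is a convex combination of the $x_i$, so it lies in the ball. Now (11) and (12) give

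$$f(z)\le-(1-\eta)\|u\|^2+2\eta\theta\|u\|\le-(1-5\eta)\|u\|^2\le-\theta^2/6.\qquad∎$$

**Proof of Theorem 1** Part (a) is Lemma 5. Lemma 6 applies to every initial sequence of complete steps, so the cycle terminates. Part (b) follows from (10) and $W\le\frac12$.

At a contraction, the gradient and the oracle value at $y_m$ are within $\eta\theta$ of $\nabla Q(y_m)$, and hence within $2\eta\theta$ of $r_m$. Their norms are at most $(1+2\eta)\theta=\frac{13}{12}\theta$. The remaining statements follow from Lemma 7 after undoing the scaling. ∎

## Appendix B. Proofs of Convergence

**Proof of Theorem 2** We keep the scaling of Appendix A. Let $W'=\sum_iw_i$ and $p=\sum_iw_ip_i$, with both sums over all active indices. By (3) and (8),

$$\langle p,Ap\rangle\le W'+2\eta W'^2\le(1+\eta)W'.$$

Divide the active indices into $N$ classes according to which interval $(2^{-l},2^{1-l}]$ contains $\|r_i\|$. All products $\langle p_i,p_j\rangle$ are positive, and they are at least $\frac12$ within a class. By Cauchy–Schwarz over the classes, $\|p\|^2\ge W'^2/(2N)$. Since $A\succeq\beta\mu I$, we obtain

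$$W'\le\frac{25N}{12\beta\mu}\le\frac5{12}.$$

A descent requires $W'=\frac12$, so the cycle ends in a contraction and $W=W'$. Substituting the first bound on $W'$ into (10) proves the bound on $m$, because $2\sqrt{(25/12)\log2}<3$.

By (9), the vectors $r_0,\dots,r_{m-1}$ are linearly independent. Let $U$ be their span. Define $\tilde Ar_i=h_i$ for $i<m$, and let $\tilde A=A$ on the $A$-orthogonal complement of $U$. For $p=\sum_iv_ip_i\in U$, Lemma 5 and (9) give

$$\|(\tilde A-A)p\|\le2\eta\|v\|_1\le2\eta\sqrt{\frac W{1-\eta}}\,\|A^{1/2}p\|\le\frac1{16}\|A^{1/2}p\|.$$

The $A$-orthogonal projection onto $U$ does not increase $\|A^{1/2}\cdot\|$, so the final bound holds on all of $\mathbb R^d$. Thus $\tilde H=\tilde A/\beta$ satisfies

$$\|(\tilde H-H)H^{-1/2}\|\le\frac1{16\sqrt\beta}\le\frac{\sqrt\mu}{30}.$$

Finally, for $t\le m$,

$$\mathcal A_t=g_0+\operatorname{span}(h_0,\dots,h_{t-1})=g_0+\tilde A\operatorname{span}(r_0,\dots,r_{t-1}).$$

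By induction and linear independence, the last span is the Krylov space $\operatorname{span}(g_0,\dots,\tilde A^{t-1}g_0)$. So the point $r_t$ of least norm in $\mathcal A_t$ is the $t$th GMRES residual of $\tilde A$, and hence of $\tilde H$. ∎

**Proof of Theorem 3** Every cycle starts with $G>\epsilon$. The left side of (4) is at most $G/98+G/100<G/48$, so Theorem 1 applies with $H=\nabla^2f(x_0)$. In particular, all coefficients are positive, and $f$ does not increase from one restart to the next. Hence $\lambda_j(H)\le L_j$ in every cycle.

Each descent lowers $f$ by at least $\beta G^2/24\ge\epsilon^{3/2}/(504\sqrt M)$. The number $D$ of descents is therefore at most $504\,\Delta\sqrt M\epsilon^{-3/2}$.

Put $L_j=0$ for $j>d$, and let $k(\beta)=\#\{j\ge1:\beta L_j\ge j^2\}$. With $k=k(\beta)$, monotonicity of the $L_j$ gives $\beta L_{k+1}<(k+1)^2$. By Theorem 1(b), a cycle costs at most

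$$\Big\lfloor2k+3+\sqrt{2\log2}\,(k+1)\Big\rfloor\le4k+4$$

calls. Put $\beta_*=1/(21\sqrt{M\epsilon})$ and $u_j=\beta_*L_j/j^2$. Then $\beta\le\beta_*$ in every cycle, and $\Lambda=\sum_j\log(1+21u_j)\ge3k(\beta_*)$. So a cycle ending in descent costs at most $4+2\Lambda$.

In a cycle ending in contraction, step $0$ is complete, so $c_0>2$. By (8), $\beta L_1\ge c_0-2\eta>1$. Thus $k(\beta)\ge1$, and the cycle costs at most $8k(\beta)$.

Consider a maximal run of consecutive contractions. Each one multiplies $G$ by at most $13/24$. So the run is finite, and $\beta$ grows by a factor of at least $\sqrt{24/13}>4/3$ per cycle. Counting backward from its last cycle, the run costs at most

$$8\sum_{i\ge0}k\big((3/4)^i\beta_*\big)\le8\sum_{j:\,u_j\ge1}(1+4\log u_j)\le32\Lambda.$$

There are at most $D+1$ such runs. Including the initial call, the total is at most

$$1+D(4+2\Lambda)+32(D+1)\Lambda\le(D+1)(4+34\Lambda).$$

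At termination, $\|\nabla f(x)\|\le\|g\|+\epsilon/200\le1.005\,\epsilon$. ∎

## Appendix C. Proof of Failure with Short Steps

We return to unscaled variables. We first follow the iteration on a quadratic. We then perturb the quadratic so that $g_0,\dots,g_n$ are unchanged and $g_{n+1}$ is useless to the least-squares problem.

**Proof of Theorem 4**

*The quadratic.* Let $e_0,\dots,e_{n+1}$ be the coordinate vectors, and let $K_i=\operatorname{span}(e_0,\dots,e_{i-1})$. Define $H$ by

$$\langle z,Hz\rangle=\Big(\frac{z_0}{\sqrt n}-z_1\Big)^2+\sum_{l=1}^n(z_l-z_{l+1})^2+z_{n+1}^2.$$

Clearly $H\preceq4I$. By telescoping and Cauchy–Schwarz, each of $z_0^2/n,z_1^2,\dots,z_{n+1}^2$ is at most $(n+2)\langle z,Hz\rangle$. Hence $H\succeq I/(3n^2)$ for $n\ge6$.

Let $\omega=(\sqrt n,1,\dots,1)$, and let $\omega^{(i)}$ be its projection onto $K_{i+1}$. Then

$$H\omega^{(i)}=e_i/\omega_i-e_{i+1}\qquad(0\le i\le n).$$

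Run (1)–(2) from $0$ on $f_0(x)=\langle e_0,x\rangle+\frac12\langle x,Hx\rangle$. We claim that, for $0\le i\le n$,

$$\mathcal A_i=\{v\in K_{i+1}:\langle v,\omega\rangle=\sqrt n\},\qquad r_i=\sigma_i\omega^{(i)}\ \text{ with }\ \sigma_i=\frac{\sqrt n}{n+i},\qquad y_i\in K_i.$$

This holds for $i=0$. If it holds for $i$, then $x_{i+1}\in K_{i+1}$. Also $g_{i+1}=r_i-\beta Hr_i$ lies in $K_{i+2}$ and in the same hyperplane, and its $e_{i+1}$-coordinate is nonzero. This proves the claim by induction.

In particular, $\|r_i\|^2=n/(n+i)\ge\frac12$. Since $r_i=e_0+Hy_i$, we also have, for $0\le i\le n$,

$$x_{i+1}-x_1=(I-\beta H)y_i,\qquad\langle e_i,x_{i+1}\rangle=-\beta\sigma_i\omega_i.\tag{13}$$

Thus $x_1,\dots,x_{n+1}$ all have norm at least $R=\beta/(2\sqrt n)$.

*A nearly invisible direction.* Define $\phi\in K_{n+1}$ by

$$\phi_0=1,\qquad\phi_{i+1}=\frac{\phi_i}{\omega_i}-\frac{S_i}\beta\quad(0\le i<n),\qquad\text{where }S_i=\sum_{l\le i}\omega_l\phi_l.$$

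The recurrence says that $\langle\phi,(I-\beta H)\omega^{(i)}\rangle=0$ for $i<n$. Hence $\phi$ is orthogonal to $(I-\beta H)K_n$.

We have $S_{i+1}=(1-1/\beta)S_i+\phi_i/\omega_i$ and $\phi_{i+1}=S_{i+1}-S_i$. Induction gives

$$|\phi_i|\le\tfrac65|S_i|,\qquad|S_{i+1}|\ge(1/\beta-3)|S_i|\ge5|S_i|.$$

Put $\nu=\phi/S_n-e_n/2$. Then $|\nu_i|\le\frac65\,5^{i-n}$ for $i<n$, and $|\nu_n|=|\frac12-S_{n-1}/S_n|\le0.7$. It follows that $\|\nu\|\le1$. Moreover,

$$|\nu_0|\le(1/\beta-3)^{-n}\le8\beta\,5^{-n}.$$

By (13) and the definition of $\nu$,

$$\langle\nu,x_i-x_1\rangle=0\quad(1\le i\le n),\qquad\langle\nu,x_{n+1}-x_1\rangle=\frac{\beta\sigma_n}2,\qquad\langle\nu,r_n\rangle=\frac{\sigma_n}2.\tag{14}$$

*The perturbation.* Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[\frac12,\infty)$. Recall that $x_1=-\beta e_0$, and define

$$f(x)=f_0(x)+2\langle\nu,x-x_1\rangle^2-4\beta\nu_0\langle\nu,x\rangle\,\chi(\|x\|^2/R^2).$$

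The first two terms form a quadratic with Hessian between $I/(3n^2)$ and $8I$. For $k=1,2,3$, the $k$th derivative of the last term has norm at most

$$C\beta|\nu_0|R^{1-k}\le C'n5^{-n},$$

where $C$ and $C'$ are absolute constants. So for large $n$, independently of $\beta$, the Hessian of $f$ has the stated bounds and is $4^{-n}$-Lipschitz.

At $0$, the gradients of the last two terms cancel. At $x_1,\dots,x_n$ both vanish, by (14) and $\|x_i\|\ge R$. The iteration on $f$ therefore produces the same points $x_1,\dots,x_{n+1}$ as on $f_0$. By (14), its next gradient is

$$g_{n+1}=r_n-\beta Hr_n+2\beta\sigma_n\nu.$$

Since $\langle r_n,Hr_n\rangle=\sigma_n^2$, we get

$$\langle g_{n+1}-r_n,r_n\rangle=-\beta\sigma_n^2+\beta\sigma_n^2=0.$$

Thus $g_0,\dots,g_{n+1}$ all lie in the hyperplane through $r_n$ orthogonal to $r_n$. Their norms are at least $\|r_n\|=1/\sqrt2$, and $r_{n+1}=r_n$.

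These gradients are affinely independent, because $g_0,\dots,g_n$ are and only $g_{n+1}$ has a nonzero $e_{n+1}$-coordinate. So $g_{n+1}$ receives coefficient zero, which gives $y_{n+1}=y_n$ and $x_{n+2}=x_{n+1}$. All later steps only add copies of $(x_{n+1},g_{n+1})$. Every least-squares solution gives these copies total weight zero, so the iteration remains constant.

Finally, for $i\le n$ we have $y_i-x_1=(x_{i+1}-x_1)+\beta r_i$. For $i<n$ we also have $\langle\nu,r_i\rangle=\sigma_iS_i/S_n$. With (14), this gives $|\langle\nu,y_i-x_1\rangle|\le\beta\sigma_i\le n^{-1/2}$ for all $i\le n$. Hence $\|\nabla f(y_i)-r_i\|=O(n^{-1/2})$, and $\|\nabla f(y_i)\|\ge2/3$ for large $n$. ∎
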